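# Approximation Schemes for Altruistic Network Modification and 0/1 Covering Programs on Fragile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Altruistic Network Modification (ANM), a planner pays to create altruistic ties so that a target profile of a binary networked public goods game becomes a pure Nash equilibrium. We study symmetric altruism and the target in which everyone invests. This problem is NP-hard even on trees, and it has a $(2+\varepsilon)$-approximation. We show that it has an efficient polynomial-time approximation scheme (EPTAS) on every class of networks that excludes a minor.

This follows from a general theorem. Covering integer programs with 0/1 variables and arbitrary non-negative coefficients have a PTAS whenever their incidence graphs come from an efficiently fractionally treewidth-fragile class. They have an EPTAS if, in addition, any two constraints share boundedly many variables. For subgraph-closed classes this extra condition is necessary unless FPT = W[1]. The same proof gives an EPTAS for Minimum Weight Dominating Set on all efficiently fractionally treewidth-fragile classes.

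We complement these algorithms with lower bounds. Unless P = NP, ANM has no FPTAS on networks of treewidth two and no PTAS on networks of maximum degree three. If the same ties must sustain a sufficiently large constant number of public goods, approximation within $2-\varepsilon$ is NP-hard.

## 1 Introduction

Each player of a binary networked public goods (BNPG) game decides whether to pay for an action, such as vaccination, that benefits her and her neighbors. A player who would not pay for her own sake may pay if she cares about enough of those neighbors. Yu, Kempe and Vorobeychik [26] proposed to treat such altruistic ties as something a planner can create at a cost. Finding the cheapest ties that make a target profile an equilibrium is the ANM problem.

With directed ties, ANM splits into one knapsack problem per player and has an FPTAS [26]. A symmetric tie changes the incentives of two players, which couples these knapsack problems. For an arbitrary target, even feasibility is then NP-hard [26]. We therefore consider the target in which everyone invests. For this target, solving each player's problem separately gives a $(2+\varepsilon)$-approximation [26].

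Maiti and Dey [22] examined whether sparse networks make ANM easier. They proved that it remains NP-hard on trees and, with symmetric altruism, on graphs of bounded degree. They closed by asking for better approximation algorithms on such networks. Their question is phrased for directed ties, but the room for improvement lies in the symmetric case. We determine exactly which minor-closed classes of networks admit an approximation scheme in that case.

The usual method for sparse graphs deletes a small random set of vertices and runs a dynamic program on the rest. It meets two obstacles here. First, the constraints contain large numbers and must hold exactly, so the remaining instance is still NP-hard. Second, a small fraction of the total cost of an instance can far exceed its optimum. We overcome both obstacles for arbitrary 0/1 covering programs.

### 1.1 Contribution

We call a graph class *fragile* if it is efficiently fractionally treewidth-fragile (Definition 2). Every class that excludes a minor is fragile.

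| Input networks | One public good | $k\ge2$ public goods, $k$ fixed |
|---|---|---|
| Any fragile class | **EPTAS** | **PTAS** |
| Treewidth at most two | **no FPTAS** | **no EPTAS**, even on stars |
| All networks, upper bound | $2+\varepsilon$ [26] | $2+\varepsilon$, by the argument of [26] |
| All networks, lower bound | **no PTAS**, even at degree three | **no $2-\varepsilon$** once $k\ge k(\varepsilon)$ |

*Table 1. ANM with symmetric altruism and the all-invest target. New results are in bold. "No EPTAS" assumes FPT ≠ W[1]. The other lower bounds assume P ≠ NP.*

Our main result is a PTAS for 0/1 covering programs whose incidence graphs lie in a fragile class [Theorem 1]. Coefficients are written in binary, a row or column may have any number of nonzero entries, and the output violates no constraint. The scheme is an EPTAS when any two rows share boundedly many columns. On subgraph-closed fragile classes, the two-dimensional knapsack problem is therefore the only obstruction to an EPTAS [Corollary 2].

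The central step is Lemma 2. It finds a set of variables of total cost $O_\varepsilon(\mathrm{OPT})$ such that, at a loss of a factor $1+O(\varepsilon)$, every other variable can be confined to boundedly many constraints. This makes random deletion usable for weighted minimization. In particular, we obtain an EPTAS for Minimum Weight Dominating Set on every fragile class [Corollary 1].

The algorithms for ANM follow from the main result [Theorem 2]. The lower bounds of Table 1 are Theorems 3 and 4.

### 1.2 Related Work

For covering programs with at most $r$ nonzeros per column, Chekuri and Quanrud [7] obtained the ratio $\ln r+\ln\ln r+O(1)$. Pritchard and Chakrabarty [24] proved $17/16$-inapproximability for $r=2$. On bounded treewidth, the linear programs of Bienstock and Muñoz [5] allow a small violation of the constraints.

The closest algorithm to ours is the PTAS of Ahmadian and Friggstad [1] for generalized demand matching on minor-free graphs. That is a packing problem with two nonzeros per column; see Goemans and Pan [18] for recent work on demand matching in general graphs. Complementing the variables turns packing into covering, but it does not preserve approximation ratios.

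Fractional fragility was introduced by Dvořák [11] as a generalization of Baker's technique [2]. It yields approximation schemes for broad families of maximization problems [13, 14]. The general schemes for weighted minimization that we know of need layerings [12, 21]. Local search [19] and degree reduction [15] reach larger graph classes, but for unweighted problems. For weighted vertex cover, the theorem of Nemhauser and Trotter [23] makes the total cost at most twice the optimum, and Lemma 2 plays a similar role here. We know of no earlier PTAS for weighted domination on all fragile classes.

## 2 Preliminaries

We use the model of [22]. The input network $G$ is a simple undirected graph on the players, and the altruistic network is a subgraph of $G$. Let $N_v$ be the set of neighbors of $v$ in the altruistic network. Player $v$ chooses $x_v\in\{0,1\}$, and $n_v$ counts her investing neighbors in $G$. Her utility is
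$$g_v(x_v+n_v)+a\sum_{u\in N_v}g_u(x_u+n_u)-c_vx_v,$$
where each $g_v$ is non-negative and non-decreasing, and $a,c_v\ge0$. We write $\Delta g(x)=g(x+1)-g(x)$. All numbers are rationals written in binary.

A *covering program* has rows $v$ with demands $\theta_v$, columns $j$ with costs $C(j)\ge0$, and coefficients $w_{vj}\ge0$. A set $X$ of columns *satisfies* row $v$ if
$$w_v(X):=\sum_{j\in X}w_{vj}\ge\theta_v.$$
A *solution* satisfies all rows, and $\mathrm{OPT}$ is the least cost $C(X)$ of a solution.

The *incidence graph* joins $v$ and $j$ when $w_{vj}>0$. The *overlap* of the program is the largest number of columns common to two distinct rows. Feasibility is checked by taking all columns, so our algorithms assume it. They also buy all columns of cost zero at the outset, so that costs are positive.

### 2.1 Altruistic Network Modification

Adding or deleting an altruistic edge $e\in E(G)$ costs $C(e)\geq 0$. From now on, ANM asks for the cheapest modification that makes the all-invest profile a pure Nash equilibrium.

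Put $w_u=a\,\Delta g_u(\deg u)$, with degrees taken in $G$. Player $v$ does not gain by deviating if and only if
$$\sum_{u\in N_v}w_u\ \ge\ c_v-\Delta g_v(\deg v).\tag{1}$$
Deleting an edge never helps. Move the contribution of the initial edges to the right side of (1), and call the result $\theta_v$. Then ANM is a covering program with a row for each player and a column for each edge that can be added.

Conversely, any non-negative weights $w_u$ and demands $\theta_v$ arise from a game. Take $a=1$, $g_u(x)=w_ux$, $c_v=\theta_v+w_v$ and an empty initial altruistic network.

In *ANM with $k$ goods*, we are given $k$ games on the same network $G$. One altruistic network must satisfy (1) in all of them, so each player contributes $k$ rows.

### 2.2 Standard Definitions

**Definition 1 (Approximation schemes).** A PTAS finds a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in polynomial time for each fixed $\varepsilon>0$. It is an EPTAS if its running time is $f(\varepsilon)$ times a polynomial that does not depend on $\varepsilon$. It is an FPTAS if, moreover, $f$ is polynomial in $1/\varepsilon$.

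**Definition 2 (Fragile class, after [11]).** A graph class is *fragile* if there are computable functions $t,f$ and an algorithm with the following behavior. Given a graph $G$ of the class and an integer $q\geq1$, it runs in time $f(q)|G|^{O(1)}$ and lists a probability distribution on sets $Z\subseteq V(G)$. Every vertex lies in $Z$ with probability at most $1/q$, and every $G-Z$ has treewidth at most $t(q)$.

For every fixed graph $H$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $q$ sets so that removing any one set leaves treewidth $O_H(q)$ [8]. Hence classes that exclude a minor are fragile.

**Definition 3 (Elimination forest).** An elimination forest of a graph is a rooted forest on its vertices in which the ends of every edge are *comparable*, that is, one is an ancestor of the other. Its depth is the largest number of vertices on a path from a root.

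Dvořák and Sereni [16] showed that treewidth can be replaced by depth in Definition 2. We need an algorithmic form of their result. Statements marked (⋆) are proved in the appendix.

**Lemma 1 (⋆).** *For a fragile class, the algorithm of Definition 2 can be made to supply, with each $Z$, an elimination forest of $G-Z$ whose depth is bounded by a function of $q$.*

Fragile classes have bounded expansion [11], and hence bounded weak 2-coloring number [27]. More precisely, there is a constant $d\ge1$ and a linear order on the vertices, computable in polynomial time [10], with the following property. From any vertex, at most $d$ vertices $y$ can be reached by a path of length at most two on which $y$ is the smallest vertex.

Fix such an order on an incidence graph. For a row $v$, let $U_v$ be its neighbors that precede it, and let $L_v$ be its neighbors that follow it. Then:

- **(O1)** $|U_v|\le d$, and each column lies in $L_v$ for at most $d$ rows $v$.
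- **(O2)** For each column $j$, at most $d$ earlier columns lie together with $j$ in some set $U_v$.
- **(O3)** For each row $v$, at most $d$ earlier rows $u$ have $L_u\cap L_v\ne\emptyset$.

## 3 Results for Covering Programs

This section proves our main theorem.

**Theorem 1.** *Fix a fragile class, and consider the covering programs whose incidence graphs belong to it.*

1. *They have a PTAS.*
2. *For every fixed $\tau$, those of overlap at most $\tau$ have an EPTAS.*
3. *Those in which all nonzero coefficients and all demands equal one have an EPTAS.*

Lemmas 2 and 3 reduce the problem to programs of bounded depth, and Lemmas 4 and 5 solve such programs. Throughout, $0<\varepsilon\le1$, and $\mathrm{OPT}$, $U_v$ and $L_v$ refer to the input program.

**Lemma 2.** *There is a constant $\Lambda=\Lambda(d,\varepsilon)$ for which the following holds. In polynomial time we can compute a set $K$ of columns, numbers $b_v\ge0$, and a program $P'$ obtained by setting some coefficients to zero, such that:*

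- *(a) $C(K)+\sum_v b_v\le\Lambda\cdot\mathrm{OPT}$.*
- *(b) A column $j\notin K$ occurs in row $v$ of $P'$ only if $j\in L_v$ and $C(j)\le d\,b_v/\varepsilon$.*
- *(c) $P'$ has a solution $X$ of cost at most $(1+\varepsilon)^2\mathrm{OPT}$. Moreover, each row $v$ has a* backup*: a set $Y_v\subseteq L_v$ of cost at most $b_v$ such that $(X\cap K\cap U_v)\cup Y_v$ satisfies $v$ in $P'$.*

*Proof.* Put $\kappa=2^d+2d$, and choose $\delta\in(0,1]$ with $((1+\delta)^d-1)\kappa\le\varepsilon$.

**Local completions.** For a row $v$ and $S\subseteq U_v$, consider the sets $Y\subseteq L_v$ such that $S\cup Y$ satisfies $v$. Finding the cheapest one is a Minimum Knapsack problem. Compute a 2-approximate solution $Y_v(S)$, and let $\ell_v(S)$ be its cost, or $\infty$ if there is none. By replacing $Y_v(S)$ with the cheapest of the sets $Y_v(S')$ for $S'\subseteq S$, we make $\ell_v$ non-increasing in $S$.

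**The prefix tree.** List each $U_v$ in increasing order. Form the tree whose nodes are the prefixes of these lists. Its root is the empty list, and the children of a node $x$ have the form $xj$. Row $v$ *sits* at the node $U_v$. Every node is at distance at most $d$ from the root. By (O2), each column is the last entry of at most $2^d$ nodes.

A *marking* is a set of non-root nodes. It gives each node $z$ the set $S_z$ of last entries of the marked nodes on the path from the root to $z$. Its *price* is
$$\sum_{xj\text{ marked}}C(j)+\sum_v\ell_v(S_{U_v}).$$
A *state* is a pair $(x,S)$, where $S$ is a set of entries of $x$. Define
$$M(x,S)=\sum_{v\text{ sits at }x}\ell_v(S)+\sum_{\text{children }xj}\min\bigl\{M(xj,S),\ C(j)+M(xj,S+j)\bigr\}.\tag{2}$$
This is the least total price of the rows at or below $x$ and the marks strictly below $x$, given that $S_x=S$. It is non-increasing in $S$, and all its values can be computed in polynomial time.

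Let $O$ be an optimal solution, and mark the nodes whose last entry is in $O$. The marks cost at most $2^d\,\mathrm{OPT}$. Also $\ell_v(O\cap U_v)\le2C(O\cap L_v)$, so by (O1) the rows cost at most $2d\,\mathrm{OPT}$. This marking thus has price at most $\kappa\,\mathrm{OPT}$. In particular, $M(\emptyset,\emptyset)\le\kappa\,\mathrm{OPT}$.

**Allowed moves.** From a state $(x,S)$, we allow the following moves to a child $xj$:

- *skip* $j$, reaching $(xj,S)$, if $\delta M(xj,S)\le C(j)$;
- *take* $j$, reaching $(xj,S+j)$, if $\delta C(j)\le M(xj,S)$.

At least one of the two is allowed. A state is *reachable* if allowed moves lead to it from $(\emptyset,\emptyset)$. Let $K$ consist of the columns that can be taken from some reachable state. Let $b_v$ be the largest value of $\ell_v(S)$ over the reachable states $(U_v,S)$.

We prove (a). Fix a reachable state $(x,S)$ and a child $xj$, and let $\mu$ be the corresponding minimum in (2). Then $\mu\ge\min\{M(xj,S),C(j)\}$. If skipping is allowed, this gives $M(xj,S)\le\mu/\delta$. If taking is allowed, it gives $C(j)\le\mu/\delta$, and monotonicity gives $M(xj,S+j)\le\mu$.

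By induction, the values of $M$ on the reachable states at distance $i$ from the root sum to at most $(2/\delta)^i\kappa\,\mathrm{OPT}$. Let $\Sigma$ be the sum of $M$ over all reachable states, so that $\Sigma\le2(2/\delta)^d\kappa\,\mathrm{OPT}$. By (2), we have $\sum_vb_v\le\Sigma$ and $C(K)\le\Sigma/\delta$. This proves (a).

**Repairing the optimum.** We maintain a marking and a set $X$ with two invariants:

- the last entry of every marked node is in $X$;
- every row $v$ is satisfied by $S_{U_v}\cup(X\cap L_v)$.

Start with $X=O$ and the marking defined by $O$. In round $i=1,\dots,d$, examine each node $xj$ at distance $i$ from the root, and put $S=S_x$. The marking can make a forbidden move at this node in two ways.

*Case 1: $xj$ is unmarked and $C(j)<\delta M(xj,S)$.* Mark it and add $j$ to $X$. The subtree at $xj$ contributed at least $M(xj,S)$ to the price, and no value of $\ell_v$ increases. So both $C(X)$ and the price rise by at most $\delta$ times the contribution of this subtree.

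*Case 2: $xj$ is marked and $M(xj,S)<\delta C(j)$.* Unmark it, and replace the marks below it by marks that attain $M(xj,S)$. Add their last entries to $X$. For each row $v$ in the subtree, also add $Y_v(S_{U_v})$ to $X$, using the new marking. The price falls, and $C(X)$ rises by at most $M(xj,S)<\delta C(j)$.

In both cases the invariants are preserved and the move becomes allowed. The subtrees treated in one round are disjoint. Each round therefore raises $C(X)$ and the price by at most $\delta$ times the price at the start of the round. At the end,
$$C(X)\le\mathrm{OPT}+((1+\delta)^d-1)\kappa\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$
All moves are now allowed. Hence $S_{U_v}\subseteq X\cap K\cap U_v$, and the set $Y_v:=Y_v(S_{U_v})$ costs at most $b_v$.

**The program $P'$.** Set to zero exactly the coefficients that violate (b). Every column of $Y_v$ costs at most $b_v$, so it stays in row $v$. Thus $Y_v$ is a backup.

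The set $X$ can fail a row $v$ of $P'$ only if some $j\in X\cap L_v$ has $b_v<\varepsilon C(j)/d$. Add $Y_v$ to $X$ for all such rows at once. By (O1), this costs at most $\varepsilon C(X)$, which proves (c). ∎

We can now afford to buy a small random part of $K$. A deleted row still ties its columns in $K$ together. We handle this with witnesses, in the spirit of the treatment of short paths by Dvořák and Lahiri [14].

**Lemma 3.** *In time $f(\varepsilon)$ times a polynomial, we can list pairs $(F,P'')$, where $F\subseteq K$ and $P''$ is a covering program, with the following properties.*

- *(a) Each $P''$ comes with an elimination forest whose depth depends only on $\varepsilon$ and the class.*
- *(b) Each solution of $P''$ yields a solution of the input program that costs at most $C(F)$ more.*
- *(c) For some listed pair, $P''$ has a solution $X''$ with $C(F)+C(X'')\le(1+4\varepsilon)\mathrm{OPT}$. Moreover, each row $v$ of $P''$ is satisfied by $X''\cap K\cap U_v$ together with a backup of cost at most $b_v$.*

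*Each column of $P''$ is either a column of $P'$, with some coefficients set to zero, or a new column that occurs in a single row.*

*Proof.* Let $I$ be the incidence graph of the input program. For each pair of columns $i<j$ that lie together in some $U_v$, fix one such row $v$ as their *witness*. Apply Lemma 1 to $I$ with
$$q=\lceil((d+1)\Lambda+8d)/\varepsilon\rceil.$$
For each listed set $Z$, modify $P'$ as follows.

1. Let $F$ consist of the columns $j\in K$ such that $Z$ contains $j$ or the witness of a pair $i<j$. Buy these columns: remove them and lower the demands accordingly.
2. For each remaining nonzero coefficient $w_{vj}$ with $j\in L_v$ and $\{v,j\}\cap Z\ne\emptyset$, create a copy of $j$ with cost $C(j)$. Move this one coefficient to the copy.
3. Discard the columns that no longer occur in any row.

Call the result $P''$. To prove (b), replace every chosen copy by its original and add $F$. This preserves feasibility, since no row contains two versions of the same column.

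For (c), take the solution $X$ of Lemma 2. Let $X''$ consist of its surviving columns and all copies of its columns. Transfer each backup in the same way, using the version of each column that occurs in its row.

By (O2), a column of $K$ is in $F$ with probability at most $(d+1)/q$. By (O1), the expected number of copies of a column is at most $2d/q$. Since $C(X)\le4\,\mathrm{OPT}$,
$$\mathbb E[C(F)+C(X'')]\le C(X)+\frac{(d+1)\Lambda+8d}{q}\,\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}.$$
So some listed set $Z$ satisfies (c).

For (a), start with the elimination forest of $I-Z$, and let $D_0$ be its depth. Consider each column $j\notin Z$ in turn. If some row $v$ with $j\in U_v$ is an ancestor of $j$, splice $j$ out and reinsert it directly above the highest such row. The column stays comparable with all its neighbors. At most $d$ columns are inserted above each row, so the depth is at most $(d+1)D_0$. Now every row $v\notin Z$ lies below all columns of $U_v\setminus Z$.

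Consider a row $v\in Z$. Apart from copies, its neighbors in $P''$ lie in $(U_v\cap K)\setminus F$. These columns are outside $Z$, and any two of them have a witness outside $Z$. Both lie above that witness, so they are comparable. Hence all of them lie on one path from a root. Attach $v$ as a child of the lowest one, or as a new root if there is none.

Finally, attach each copy as a child of its row, and splice out the removed columns. This gives an elimination forest for $P''$ of depth at most $(d+1)D_0+2$. ∎

The next lemma guesses the expensive columns of each row, as in [17], and rounds the small coefficients, as in [1]. One spare column per row absorbs the rounding error.

**Lemma 4.** *Suppose that a covering program with $n\ge2$ columns is given with an elimination forest of depth $D$. Then it can be approximated within $1+\varepsilon$ in time $n^{O(D^2/\varepsilon)}$ times a polynomial.*

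*Proof.* Put $r=\lceil D/\varepsilon\rceil$. For a row $v$, let $J_v$ be its neighbors that lie below it in the forest. Each column belongs to at most $D$ sets $J_v$.

A *certificate* for $v$ consists of a set $H$ of at most $D+r+1$ neighbors of $v$, a number $\gamma$ that is zero or a column cost, and a number $\omega$ that is zero or a coefficient of $v$. It defines
$$H^+=H\cup\{j\in J_v:C(j)\le\gamma,\ w_{vj}>\omega\},\qquad R=\{j\in J_v\setminus H^+:C(j)\le\gamma\}.$$
A set $X$ *meets* the certificate if $H^+\subseteq X$ and
$$w_v(H^+)+\frac{\omega}{n}\sum_{j\in X\cap R}\Bigl\lfloor\frac{n\,w_{vj}}{\omega}\Bigr\rfloor\ge\theta_v.\tag{3}$$
If $\omega=0$, then $R$ is empty and the second term is omitted. A set that meets a certificate satisfies the row, and all its supersets meet the same certificate.

Let $O$ be an optimal solution of this program. We choose a certificate for each row $v$. Put in $H$ the neighbors of $v$ in $O$ that lie above $v$. If $|O\cap J_v|<r$, add all of $O\cap J_v$ to $H$ and set $\gamma=0$. Otherwise, add its $r$ most expensive columns and let $\gamma$ be the least of their costs.

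If $O$ contains every $j\in J_v$ with $C(j)\le\gamma$, set $\omega=0$. Then $O$ meets the certificate. Otherwise, among the columns $j\in J_v\setminus O$ with $C(j)\le\gamma$, let $p_v$ have the largest coefficient $w_{vj}$. Add $p_v$ to $H$ and set $\omega=w_{vp_v}$. Then $H^+\subseteq O+p_v$. The column $p_v$ adds $\omega$ to the row, while rounding in (3) loses at most $\omega$. So $O+p_v$ meets the certificate.

Since $C(p_v)\le C(O\cap J_v)/r$, all the columns $p_v$ together cost at most $\varepsilon C(O)$. It therefore suffices to find a cheapest set that meets some certificate of every row.

We do this by dynamic programming. For a node $x$ of the forest, a table entry specifies:

- which columns above $x$ are chosen;
- a certificate for each row above $x$;
- for each such row, the number of chosen columns of $H^+$ in the subtree of $x$, and the contribution of this subtree to the sum in (3).

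These counters are integers between $0$ and $n^2$. The entry stores the least cost of a choice of columns in the subtree that realizes the counters and meets a certificate of each row in the subtree.

At $x$, we try both choices if $x$ is a column, and all certificates if $x$ is a row. We merge the children one at a time by adding their counters. If $x$ is a row, we then check its certificate. There are $n^{O(D+r)}$ certificates per row, so each table has $n^{O(D^2/\varepsilon)}$ entries. ∎

For an EPTAS we must avoid this enumeration. We first give a scheme with additive error, for slightly more general programs.

In a *choice program*, each variable $j$ takes a value in $\{0,\dots,s\}$. Each value has a cost in $[0,h_j]$ and makes a non-negative contribution to each row adjacent to $j$. The *top* value $s$ makes the largest contribution to every row. The contributions to each row must add up to at least its demand.

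**Lemma 5.** *Suppose that a feasible choice program is given with an elimination forest of depth $D$, and let $\eta>0$. In time $f(D,s,\eta)$ times a polynomial, we can find a solution whose cost exceeds the optimum by at most $\eta\sum_jh_j$.*

*Proof.* Treat each tree separately. Let $T_x$ be the subtree at a node $x$, and let $h(x)$ be the sum of $h_j$ over the variables in $T_x$. Put $R=\lceil6D^3/\eta\rceil$.

**Bags.** For a node $x$ and $\beta\in\{2^{-1},\dots,2^{-R}\}$, let
$$B_\beta=\{x\}\cup\{y\in T_x:h(y)>\beta h(x)\}.$$
If $h(x)>0$, then
$$\sum_\beta\beta|B_\beta|\le1+\sum_{y\in T_x}\frac{2h(y)}{h(x)}\le3D.$$
If $h(x)=0$, the sum on the left is at most $1$. In either case we can choose $\beta$ with $\beta|B_\beta|\le3D/R$. Call this set the *bag* $B(x)$. It has at most $3D\,2^R$ nodes, and
$$(|B(x)|+D)\,\beta\le2D\,|B(x)|\,\beta\le\eta/D.\tag{4}$$

Removing $B(x)$ from $T_x$ leaves full subtrees, with roots $x_1,\dots,x_m$, and $h(x_i)\le\beta h(x)$ for each $i$. We apply this construction at the root and then recursively at each $x_i$. The nodes at which it is applied are called *heads*.

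**A relaxation.** Let $x$ be a head, and let $\alpha$ assign values to the variables above $x$. The *profile* of an assignment to the variables of $T_x$ is the vector consisting of its cost and its contribution to each row above $x$. We define a polytope $\mathcal P(x,\alpha)$ of such vectors recursively.

Let $\sigma$ assign values to the variables of $B(x)$. Choose points $p_i\in\mathcal P(x_i,\alpha\cup\sigma)$ such that $\alpha$, $\sigma$ and the contributions recorded in the $p_i$ together satisfy every row of $B(x)$. Add up the costs of $\sigma$ and the $p_i$, and likewise their contributions to the rows above $x$. Let $\mathcal Q(x,\alpha,\sigma)$ be the polytope of all vectors obtained in this way, and put
$$\mathcal P(x,\alpha)=\operatorname{conv}\bigcup_\sigma\mathcal Q(x,\alpha,\sigma).$$
By induction, $\mathcal P(x,\alpha)$ contains the profile of every assignment that, with $\alpha$, satisfies the rows of $T_x$.

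Balas [3] describes the convex hull of a union of polytopes by a linear program that contains one scaled copy of the description of each nonempty polytope. Each level of our recursion thus multiplies the size by a function of $D$, $s$ and $\eta$, and there are at most $D$ levels. So we can minimize the cost over the root polytope within the stated time. The minimum is at most the optimum of the choice program, and it is attained in one of the polytopes $\mathcal Q$.

**Rounding.** We claim that a point $p\in\mathcal Q(x,\alpha,\sigma)$ can be turned into an assignment to $T_x$ with three properties:

- together with $\alpha$, it satisfies the rows of $T_x$;
- it contributes at least as much as $p$ to each row above $x$;
- its cost exceeds that of $p$ by at most $\frac\eta D\sum_yh(y)$, where $y$ ranges over the heads in $T_x$.

We argue by induction on the height of $T_x$. Write each $p_i$ as a convex combination $\sum_{\sigma'}\lambda_{i\sigma'}q_{i\sigma'}$ of points $q_{i\sigma'}\in\mathcal Q(x_i,\alpha\cup\sigma,\sigma')$. Keep these points fixed and regard the $\lambda_{i\sigma'}\ge0$ as unknowns.

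Impose the $m$ equations $\sum_{\sigma'}\lambda_{i\sigma'}=1$. Also require the total cost, and the total contribution to each row in $B(x)$ or above $x$, to keep their present values. These are at most $|B(x)|+D$ further equations. In a basic feasible solution, at most $|B(x)|+D$ indices $i$ have more than one positive multiplier. This is the Shapley–Folkman argument.

For an index $i$ with one positive multiplier, round the selected point recursively. For every other index, give all variables of $T_{x_i}$ their top value. By induction, each $q_{i\sigma'}$ has a rounding, and the top assignment contributes at least as much as that rounding to every row. So the top assignment satisfies the rows of $T_{x_i}$, and it contributes at least as much as any convex combination of these points.

Together with $\sigma$, these assignments have the first two properties. The top assignments cost at most $(|B(x)|+D)\beta h(x)\le\eta h(x)/D$, by (4). This proves the claim.

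Each variable lies in $T_y$ for at most $D$ heads $y$, so the total excess is at most $\eta\sum_jh_j$. All the points $q_{i\sigma'}$ are read off from a single solution of the linear program, so the rounding also fits the stated time. ∎

*Proof of Theorem 1.* We apply Lemmas 2 and 3, solve each feasible listed program $P''$ approximately, and return the cheapest resulting solution. It suffices to analyze the pair $(F,P'')$ of Lemma 3(c). In each part we obtain the ratio $1+O(\varepsilon)$, and then rescale $\varepsilon$.

Part 1 follows from Lemma 4.

For part 3, $P''$ is a set cover instance of bounded depth $D$. The dynamic program then needs one bit per ancestor, recording whether a column is chosen or whether a row is covered from within the subtree. It solves $P''$ exactly in time $2^{O(D)}$ times a polynomial.

For part 2, call a column of $P''$ *shared* if it is in $K$ or occurs in at least two rows. Every other column is *private* to its only row.

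Consider a shared column $j\notin K$, and charge it to its last row $v$ in the order. By Lemma 2(b), we have $C(j)\le d\,b_v/\varepsilon$, and $j\in L_u\cap L_v$ for some earlier row $u$. By (O3) and the overlap bound, at most $d\tau$ columns are charged to $v$. Therefore
$$W:=\sum_{j\text{ shared}}C(j)+2\sum_vb_v\le\Lambda'\cdot\mathrm{OPT},\qquad\text{where }\Lambda'=(2+d^2\tau/\varepsilon)\Lambda.$$
Put $\eta=\varepsilon/\Lambda'$ and $s=\lceil1/\eta\rceil$.

We may assume that $X''$ spends at most $b_v$ on the private columns of each row $v$. If it spends more, replace these columns by the backup of $v$. This keeps $X''$ feasible, does not raise its cost, and does not change the private columns of other rows. In particular, we may discard the private columns of rows with $b_v=0$.

For each other row $v$ and each $i\in\{0,\dots,s\}$, we compute a set $R_{v,i}$ of its private columns. Let $n$ be the number of columns of $P''$. Round their costs down to multiples of $b_v/(sn)$. By the usual knapsack dynamic program, maximize $w_v(R_{v,i})$ subject to a rounded cost of at most $ib_v/s$. Then:

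- $C(R_{v,i})\le(i+1)b_v/s\le2b_v$;
- $R_{v,i}$ contributes at least as much to $v$ as any private set of cost at most $ib_v/s$;
- $w_v(R_{v,i})$ is non-decreasing in $i$.

Replace the private columns of $v$ by one variable whose value $i$ selects $R_{v,i}$. Give it the cost bound $2b_v$, and attach it as a child of $v$. Regard each shared column $j$ as a variable with $h_j=C(j)$ whose positive values all mean that $j$ is chosen.

This is a choice program of bounded depth with $\sum_jh_j\le W$. Round the private spending of $X''$ at each row $v$ up to a multiple of $b_v/s$, and take the corresponding set $R_{v,i}$. This shows that the optimum of the choice program is at most
$$C(X'')+\frac2s\sum_vb_v\le C(X'')+\eta W.$$
Lemma 5 finds a solution of cost at most $C(X'')+2\eta W$. Together with $F$, it costs at most $(1+6\varepsilon)\mathrm{OPT}$. ∎

**Corollary 1.** *Minimum Weight Dominating Set has an EPTAS on every fragile class.*

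*Proof.* The problem is a set cover instance with one row and one column for each vertex of $G$. Given a set $Z$ from Definition 2, delete the row and the column of each vertex of $Z$. Doubling the bags of a tree decomposition of $G-Z$ shows that the rest of the incidence graph has treewidth at most $2t(q)+1$. So Theorem 1(3) applies. ∎

## 4 Results for Altruistic Network Modification

Maiti and Dey [22] proved that ANM is NP-hard on trees. Theorem 1 gives approximation schemes on a much larger family of networks.

**Theorem 2.** *On every fragile class of input networks, ANM with symmetric altruism and the all-invest target has an EPTAS. For each fixed $k$, the version with $k$ goods has a PTAS.*

*Proof.* Use the covering program of Section 2.1. Given a set $Z$ for $G$, delete the $k$ rows of each player in $Z$. In a tree decomposition of $G-Z$, replace every player by her $k$ rows. The remaining neighbors of any column then lie in a common bag, to which we attach a new bag for that column. The width is at most $k(t(q)+1)$. So these incidence graphs form a fragile class, and Theorem 1(1) applies.

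If $k=1$, the overlap is at most one because $G$ is simple, and Theorem 1(2) applies. ∎

Yu et al. [26] also consider all-or-nothing campaigns that affect many ties at once, with additive effects. If all campaigns strengthen ties and everyone is to invest, each campaign is again a column of a covering program. Theorem 1 then gives a PTAS whenever the graph joining players to the campaigns that affect them comes from a fragile class.

We next show that the types of scheme in Theorem 2 cannot be improved. Part 2 below uses the idea of Kulik and Shachnai [20] for two-dimensional knapsack. Part 3 puts new weights and costs on a graph used by Maiti and Dey [22].

**Theorem 3 (⋆).** *Consider ANM with symmetric altruism and the all-invest target.*

1. *With one good, there is no FPTAS on the graphs $K_{2,n}$ unless P = NP.*
2. *With two goods, there is no EPTAS on stars unless FPT = W[1]. The same holds for covering programs with two rows.*
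3. *With one good, there is no PTAS on graphs of maximum degree three unless P = NP.*

**Corollary 2.**

1. *Assume P ≠ NP. On a minor-closed class of networks, ANM with one good has an EPTAS if the class omits some graph, and has no PTAS otherwise.*
2. *Assume FPT ≠ W[1]. Take a subgraph-closed fragile class of incidence graphs, with rows and columns distinguished. Covering programs on this class have an EPTAS if and only if their overlap is bounded.*

*Proof.* Part 1 combines Theorem 2 and Theorem 3(3). For part 2, bounded overlap suffices by Theorem 1(2). If the overlap is unbounded, the class contains the incidence graph of every program with two rows, and Theorem 3(2) applies. ∎

On arbitrary networks, the $(2+\varepsilon)$-approximation of [26] extends to any fixed number $k$ of goods. Solve the $k$ rows of each player separately by Lemma 4, and take the union of the solutions. Each edge of an optimal solution is charged by at most two players. As $k$ grows, this algorithm becomes optimal.

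**Theorem 4 (⋆).** *For every $\varepsilon>0$ there is a constant $k$ such that ANM with $k$ goods, symmetric altruism and the all-invest target is NP-hard to approximate within $2-\varepsilon$. This holds with unit edge costs, on networks whose degree is bounded in terms of $\varepsilon$.*

## 5 Conclusion and Future Work

We gave a PTAS for 0/1 covering programs on fragile classes. For subgraph-closed fragile classes, we identified bounded overlap as the condition for an EPTAS, assuming FPT ≠ W[1]. For ANM with symmetric altruism and the all-invest target, this settles which minor-closed classes of networks admit an approximation scheme, assuming P ≠ NP.

Several questions are not addressed here. The running time of our EPTAS grows extremely fast with $1/\varepsilon$, and we have not tried to reduce it. Our proofs cover only 0/1 variables. Finally, we have not determined the best possible ratio for one good on arbitrary networks.

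## References

1. S. Ahmadian, Z. Friggstad. Further approximations for demand matching: matroid constraints and minor-closed graphs. arXiv:1705.10396, 2017.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
3. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.
4. P. Berman, M. Karpinski, A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC, 2003.
5. D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 2018.
6. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
7. C. Chekuri, K. Quanrud. On approximating (sparse) covering integer programs. SODA 2019.
8. E. D. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. FOCS 2005.
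9. R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoret. Comput. Sci.*, 1995.
10. Z. Dvořák. Constant-factor approximation of the domination number in sparse graphs. *European J. Combin.*, 2013.
11. Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European J. Combin.*, 2016.
12. Z. Dvořák. Baker game and polynomial-time approximation schemes. SODA 2020.
13. Z. Dvořák. Approximation metatheorems for classes with bounded expansion. SWAT 2022.
14. Z. Dvořák, A. Lahiri. Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs. ESA 2021.
15. Z. Dvořák, D. Lokshtanov, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. Efficient approximation for subgraph-hitting problems in sparse graphs and geometric intersection graphs. Preprint, 2023.
16. Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020.
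17. A. M. Frieze, M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European J. Oper. Res.*, 1984.
18. M. X. Goemans, Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932, 2026.
19. S. Har-Peled, K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. *SIAM J. Comput.*, 2017.
20. A. Kulik, H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Inform. Process. Lett.*, 2010.
21. B. F. Mezei, M. Wrochna, S. Živný. PTAS for sparse general-valued CSPs. LICS 2021.
22. A. Maiti, P. Dey. On binary networked public goods game with altruism. arXiv:2205.00442, 2022.
23. G. L. Nemhauser, L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Program.*, 1975.
24. D. Pritchard, D. Chakrabarty. Approximability of sparse integer programs. *Algorithmica*, 2011.
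25. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
26. S. Yu, D. Kempe, Y. Vorobeychik. Altruism design in networked public goods games. IJCAI 2021.
27. X. Zhu. Colouring graphs with bounded generalized colouring number. *Discrete Math.*, 2009.

## Appendix: Missing Proofs

*Proof of Lemma 1.* First delete a set given by Definition 2 with parameter $2q$. Compute a tree decomposition of the rest [6], and turn its bags into cliques. This gives a chordal supergraph with clique number at most $\omega=t(2q)+1$.

We claim the following for every $p\ge2$. A chordal graph with clique number at most $\omega$ has $p^{\omega-1}$ equally likely deletion sets, such that each vertex is deleted with probability at most $(\omega-1)/p$ and each remainder has an elimination forest of depth at most $p^{\omega-1}$. The lemma follows with $p=2q\omega$.

The case $\omega=1$ is trivial. For $\omega\ge2$, form breadth-first layers in each component. We use two standard facts.

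First, the neighbors in layer $i-1$ of a connected subgraph of layer $i$ form a clique. Otherwise, two non-adjacent neighbors would be joined both through that subgraph and through earlier layers, giving an induced cycle of length at least four.

Second, every layer has clique number at most $\omega-1$. Indeed, adjacent vertices of layer $i\ge1$ have nested neighborhoods in layer $i-1$, since otherwise there would be an induced four-cycle. So each clique of layer $i$ has a common neighbor in layer $i-1$.

Delete the layers in a uniformly random residue class modulo $p$, and apply induction to the disjoint union of all layers. Build the forest layer by layer. The surviving neighbors in layer $i-1$ of a surviving component of layer $i$ form a clique, so they lie on one path from a root. Attach the elimination tree of the component below the lowest of them, or leave it as a separate tree if there are none. Fewer than $p$ consecutive layers survive, so the depth is at most $p\cdot p^{\omega-2}$. ∎

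*Proof of Theorem 3.* By Section 2.1, it suffices to specify weights and demands.

**Part 1.** Take a Partition instance with positive integers $z_1,\dots,z_n$ of sum $2T$. In $K_{2,n}$, give the two hubs weight $1$ and demand $T$. Give the $i$th remaining vertex weight $z_i$ and demand $1$. All edges cost $1$.

Each non-hub needs an edge. A solution with exactly $n$ edges assigns each non-hub to one hub, so it exists if and only if the numbers can be partitioned. An FPTAS with $\varepsilon=1/(2n)$ would decide this.

**Part 2.** It is W[1]-hard, with parameter $r$, to decide whether exactly $r$ of given positive integers $z_1,\dots,z_n$ sum to $T$ [9]. Let $B=\max_iz_i$. We may assume that $T\le rB$.

Column $i$ has cost $1$ and coefficients $B+z_i$ and $B-z_i$. The two demands are $rB+T$ and $rB-T$. Adding the rows shows that every solution has at least $r$ columns. A set of exactly $r$ columns is a solution if and only if its numbers sum to $T$. An EPTAS with $\varepsilon=1/(2r)$ would decide this in FPT time.

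For ANM, let the columns be the leaves of a star. The leaves have these coefficients as their weights in the two games, and they have zero demands. The center has the two demands above.

**Part 3.** Maximum satisfiability has no PTAS unless P = NP, even if each clause has three distinct literals and each literal occurs exactly twice [4]. Take such a formula with $n$ variables and $m=4n/3$ clauses.

Create a vertex for each variable, literal and clause. Join each variable to its two literals by edges of cost $2$, and each literal to its two clauses by edges of cost $1$. The maximum degree is three. Variables have weight $2$, and all other vertices have weight $1$. Literals have demand $2$, and all other vertices have demand $1$.

Suppose that an assignment leaves $u$ clauses unsatisfied. Choose the variable edge of each false literal, both clause edges of each true literal, and one edge at each unsatisfied clause. This is a solution of cost $4n+u$.

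Conversely, take a solution of cost $4n+u$. Each edge meets exactly one literal, and the chosen edges at each literal cost at least $2$. For each variable, select a literal joined to it by a chosen edge, and make that literal false. Every unsatisfied clause has a chosen edge to a false literal, which costs $1$ in addition to that literal's variable edge. So at most $u$ clauses are unsatisfied.

Thus the optimum equals $4n$ plus the least number of unsatisfied clauses, and it is at most $4m$. A PTAS for ANM would approximate the number of satisfiable clauses within an additive $4\varepsilon m$. That number is at least $m/2$, so this would be a PTAS for the satisfiability problem. ∎

*Proof of Theorem 4.* We use Label Cover. An instance is a bipartite graph with edge set $E$ and a map $\pi_e:[L]\to[L]$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. By the PCP theorem and parallel repetition [25], for each $\delta>0$ it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than $\delta|E|$ edges. Here $L$ and the degrees are bounded in terms of $\delta$. We take $\delta=\varepsilon/4$.

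**The network.** Choose a prime $p>L$ and an integer $r$ with $Lp^{1-r/2}\le\delta$. Regard the labels as nonzero elements of $\mathbb F_p$. Put $m=p^r-1$ and $t=p^{r-1}$.

Replace each vertex $u$ by the $m$ players $(u,x)$, where $x\in\mathbb F_p^r\setminus\{0\}$. For each $e=uv\in E$, join $(u,x)$ to $(v,y)$ if $\langle x,y\rangle\in[L]$. Call this an *$e$-edge of color* $\langle x,y\rangle$, and give it cost $1$. Each player at an end of $e$ has exactly $t$ incident $e$-edges of each color.

We impose the following requirements.

- A left player needs a label $\ell$ such that all her edges of color $\ell$ are chosen.
- A right player needs a label $\ell'$ with the following property. For each incident $e\in E$, there is a color in $\pi_e^{-1}(\ell')$ such that all her $e$-edges of that color are chosen.

If a right player's requirement cannot be met at all, the Label Cover instance is not fully satisfiable, and we can answer directly.

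**The games.** Each requirement is a monotone condition on boundedly many edges. It is therefore a conjunction of boundedly many clauses of the form "at least one of these edges is chosen".

Greedily partition all clauses into a constant number $k$ of groups, so that the owners of two clauses in the same group are distinct and have no common neighbor. Create one game for each group. In this game, the owner of each clause has demand $1$, and the other end of each edge in that clause has weight $1$. All other weights and demands are zero. The $k$ games impose exactly the requirements above.

**The gap.** Suppose that a labeling satisfies every edge. For each $e\in E$, choose the $e$-edges whose color is the label of the left end of $e$. This is a solution of cost $|E|mt$.

Now suppose that no labeling satisfies more than $\delta|E|$ edges, and take any solution. Fix for each player a label and a set of edges that witness her requirement, with one color for each incident $e$. The left players use $|E|mt$ edges in total, and so do the right players. An $e$-edge of color $\ell$ can be used by both ends only if they have labels $\ell$ and $\pi_e(\ell)$.

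For sets $A,B\subseteq\mathbb F_p^r$, the number of pairs in $A\times B$ with inner product $\ell$ is at most
$$\frac{|A||B|}{p}+\sqrt{p^r|A||B|}.$$
To see this, expand the indicator of $\langle x,y\rangle=\ell$ in additive characters. The trivial character gives the first term. For each nontrivial character $\chi$, the matrix $(\chi(\langle x,y\rangle))_{x,y}$ has operator norm $p^{r/2}$, which bounds the rest.

Label each original vertex by the label of one of its players, chosen uniformly and independently. Let $\rho_e$ be the probability that $e$ is satisfied, so that $\sum_e\rho_e\le\delta|E|$. Summing the bound above over all $e$ and $\ell$, the number of edges used by both ends is at most
$$\sum_{e\in E}\Bigl(\frac{m^2}{p}\rho_e+Lp^{r/2}m\Bigr)\le2\delta|E|mt.$$
The solution therefore costs at least $(2-2\delta)|E|mt>(2-\varepsilon)|E|mt$. ∎
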